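# Global model selection for primal SVM

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized bilevel programming (PBP) algorithm of Moore, Bergeron and Bennett selects SVM hyperparameters by cross-validation. It stops at an approximately stationary point of a penalized problem, provided that its proximity parameters stay bounded. This paper gives an explicit method that needs no such proviso and finds an approximate global solution of the original bilevel problem. For $T$ folds, $N$ samples, $n$ features and total loss weight at most $B$, the method minimizes the root mean square cross-validation error to within $\delta$ in $2^{O(TB^{3/2}/\delta)}Nn^3$ operations. This bound does not depend on the number of hyperparameters. For two folds, the exponent is optimal up to a constant factor under the Gap Exponential Time Hypothesis. A local phase with a fixed proximity parameter then reaches approximate directional stationarity, which implies the stopping test of PBP, in a bounded number of iterations. The global guarantee extends, with larger exponents, to nondifferentiable losses and leave-one-out cross-validation.

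**Keywords** Model selection · Cross-validation · Bilevel programming · Global optimization · Support vector machines

## 1 Introduction

A linear support vector machine (SVM) can be trained to fixed accuracy in time linear in the sample size, as long as the total weight on its loss is bounded (Joachims 2006). Choosing its hyperparameters is harder. In multi-group support vector regression (multiSVR), each group of samples has its own tradeoff $C_g$ and tube width $\epsilon_g$. There can therefore be twice as many hyperparameters as samples.

Selection by cross-validation (CV) is a nonconvex bilevel program (Bennett et al. 2006). Moore et al. (2011) divide the methods for it into two families.

**Implicit** methods search over the hyperparameters and retrain at each candidate. Gradient versions handle many hyperparameters but are local (Chapelle et al. 2002). Shibagaki et al. (2015) and Ndiaye et al. (2019) give global guarantees on the validation error for one hyperparameter. Sharma (2026) shows that a single ridge parameter can be tuned exactly in polynomial time. Blechschmidt et al. (2015) track approximate solutions over several hyperparameters, at a cost exponential in their number.

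**Explicit** methods treat weights and hyperparameters together. PBP moves the training optimality conditions into the objective as a penalty. Its convergence theorem (Moore et al. 2011, Theorems 3 and 5) gives finite termination at a point passing a Clarke stationarity test. The theorem assumes that the proximity parameters generated during the run are bounded. It gives no iteration count and no comparison with the best hyperparameters.

Later work strengthens the local theory. Cui et al. (2018) prove convergence to directional stationary points of composite difference-max programs. Kornowski et al. (2024) and Wang et al. (2026) bound the cost of approximate stationarity for constrained bilevel programs and for programs with complementarity constraints, respectively. Lee et al. (2015) solve the SVR problem globally for two hyperparameters. We know of no published global guarantee for multiSVR whose cost is polynomial in the number of hyperparameters.

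This paper provides one. Our main result, Theorem 2, improves the convergence theorem of PBP for multiSVR in four ways:

- The output is globally near-optimal for the original CV problem.
- For fixed $T$, $B$ and accuracy, this costs time linear in the sample size, however many hyperparameters there are.
- Termination needs no assumption on the run and comes with an iteration bound.
- The final point is approximately stationary in the directional sense, which is stronger than the Clarke sense.

Theorem 3 shows that the exponent $B^{3/2}/\delta$ of the global phase is optimal under a standard complexity hypothesis.

The global phase follows the guess, relax and round pattern of Arora et al. (1999). Alon et al. (2013) use nets in a related way to optimize quadratic forms of low approximate rank. Our rounding uses the vector balancing theorem of Banaszczyk (1990). The local phase has the form of a proximal alternating method (Bolte et al. 2014). The new ingredients are an exact penalty in a seminorm of bounded trace, a small net on which this penalty nearly vanishes, and a proof that the kinks of the PBP objective matter in only a bounded number of coordinates.

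Sections 2 and 3 set up the notation and the problem. Section 4 derives the exact penalty, Sect. 5 presents the algorithm and the theorems, and Sect. 6 discusses limitations. The longer proofs are in the appendices.

## 2 Notation and definitions

A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm and $s_+=\max(0,s)$. For a positive semidefinite matrix $M$, put $\|v\|_M=(v'Mv)^{1/2}$. The one-sided derivative of $f$ at $\xi$ in direction $q$ is $Df(\xi;q)$, and $\partial f$ is the Clarke subdifferential. Costs count arithmetic operations, comparisons and square roots on real numbers. Constants in $O(\cdot)$ are absolute.

## 3 Bilevel cross-validation problem

### 3.1 Cross-validation for multi-group SVR

The samples $(x_j,y_j)\in\mathbb R^{n+1}$, $j=1,\dots,N$, are scaled so that $\|x_j\|\le1$ and $|y_j|\le1$. They form $G\le N$ groups, and sample $j$ lies in group $g(j)$. The hyperparameters $\gamma=(C_g,\epsilon_g)_{g\le G}$ range over a box $\Gamma$:

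$$0<C_g^{LB}\le C_g\le C_g^{UB},\qquad 0\le\epsilon_g^{LB}\le\epsilon_g\le\epsilon_g^{UB}\le1 .$$

Fold $t=1,\dots,T$ has arbitrary nonempty index sets $\Omega^t_{trn}$ and $\Omega^t_{val}$. Its model $w_t(\gamma)$ minimizes

$$\mathcal L_t(w,\gamma)=\tfrac12\|w\|^2+\sum_{j\in\Omega^t_{trn}}C_{g(j)}\,\ell_j(x_j'w,\epsilon_{g(j)}). \tag{1}$$

We assume that $\ell_j(s,\epsilon)$ is nonnegative, convex and differentiable in $s$, that $\ell_j(0,\epsilon)\le\frac12$, and that $\psi_j=\partial\ell_j/\partial s$ is 1-Lipschitz in each argument. MultiSVR is the case

$$\ell_j(s,\epsilon)=\tfrac12(|s-y_j|-\epsilon)_+^2 .$$

The squared hinge and Huber losses also qualify.

For $v=(v_1,\dots,v_T)$ define

$$R(v)=\Big(\frac1T\sum_{t=1}^T\frac1{|\Omega^t_{val}|}\sum_{j\in\Omega^t_{val}}(x_j'v_t-y_j)^2\Big)^{1/2}.$$

The CV problem is

$$\varphi^\star=\min_{\gamma\in\Gamma}\varphi(\gamma),\qquad \varphi(\gamma)=R(w_1(\gamma),\dots,w_T(\gamma)). \tag{2}$$

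For multiSVR, $\varphi^2$ is the objective of program (14)–(16) in Moore et al. (2011).

Put $b_j=C^{UB}_{g(j)}$ and $B_g=\sum_{g(j)=g}b_j$, and fix a bound

$$B\ge\max\Big(1,\sum_{j=1}^Nb_j\Big)$$

on the total loss weight. With the usual averaged loss, $C_g=c_g/N$ and $c_g\le\bar c$. We may then take $B=\max(1,\bar c)$ for every $N$ and every grouping.

### 3.2 The penalized problem

Define

$$\Psi_t(z,\gamma)=-\sum_{j\in\Omega^t_{trn}}C_{g(j)}\,\psi_j(x_j'z,\epsilon_{g(j)})\,x_j .$$

Then $\nabla_w\mathcal L_t(z,\gamma)=z-\Psi_t(z,\gamma)$, so $w_t(\gamma)$ is the fixed point of $\Psi_t(\cdot,\gamma)$. PBP minimizes

$$f(w,\gamma)=R(w)^2+\beta\sum_{t=1}^T\|Z_t\|^2,\qquad Z_t=w_t-\Psi_t(w_t,\gamma), \tag{3}$$

over $\mathbb R^{Tn}\times\Gamma$. Strong convexity of (1) gives

$$\|w_t-w_t(\gamma)\|\le\|Z_t\|. \tag{4}$$

## 4 An exact penalty for explicit model selection

For the global search, we measure the training residual only through its effect on predictions.

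Let $Q=\sum_jb_jx_jx_j'$. Householder reduction gives an orthonormal basis in which $Q$ is tridiagonal. We work in this basis, at a cost of $O(Nn^2+n^3)$. Put $\Lambda=2\operatorname{diag}(Q)$. Reversing every second basis vector turns $Q$ into $\Lambda-Q$, so $Q\preceq\Lambda$. After reordering the coordinates, the diagonal entries of $\Lambda$ satisfy

$$\lambda_1\ge\dots\ge\lambda_n\ge0,\qquad\sum_i\lambda_i\le2B,\qquad\lambda_i\le2B/i .$$

For any numbers $u_j$ there is a vector $p$ with

$$\sum_ju_jx_j=\Lambda^{1/2}p,\qquad\|p\|^2\le\sum_ju_j^2/b_j. \tag{5}$$

To see this, let $v=\sum_ju_jx_j$. Cauchy–Schwarz gives $(a'v)^2\le\|a\|_\Lambda^2\sum_ju_j^2/b_j$ for all $a$. Hence $v_i=0$ when $\lambda_i=0$, and choosing $a_i=v_i/\lambda_i$ on the other coordinates proves (5).

**Lemma 1** *Fix $t$ and $\gamma\in\Gamma$, and write $\Psi=\Psi_t(\cdot,\gamma)$ and $w=w_t(\gamma)$.*

*(i) For all $z,\tilde z$ there is $p$ with*

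$$\Psi(z)-\Psi(\tilde z)=\Lambda^{1/2}p,\qquad\|p\|^2\le-(\Psi(z)-\Psi(\tilde z))'(z-\tilde z).$$

*In particular $\|p\|\le\|z-\tilde z\|_\Lambda$, and $\Psi$ is $2B$-Lipschitz in both $\|\cdot\|$ and $\|\cdot\|_\Lambda$.*

*(ii) We have $\|w\|\le\sqrt B$, and $w=\Lambda^{1/2}p$ for some $p$ with $\|p\|\le\sqrt B$.*

*Proof* Let $u_j(z)=C_{g(j)}\psi_j(x_j'z,\epsilon_{g(j)})$. This is a nondecreasing $b_j$-Lipschitz function of $x_j'z$, so

$$(u_j(z)-u_j(\tilde z))^2/b_j\le(u_j(z)-u_j(\tilde z))\,x_j'(z-\tilde z).$$

Summing over the training set and using (5) proves (i).

For (ii), smoothness gives $0\le\ell_j(s-\psi_j(s,\epsilon),\epsilon)\le\ell_j(s,\epsilon)-\frac12\psi_j(s,\epsilon)^2$. Therefore

$$\|w\|^2+\sum_{j\in\Omega^t_{trn}}u_j(w)^2/b_j\le2\mathcal L_t(w,\gamma)\le2\mathcal L_t(0,\gamma)\le B, \tag{6}$$

and (5) applies to $w=-\sum_ju_j(w)x_j$. □

For $z=(z_1,\dots,z_T)$ write $\Psi(z,\gamma)=(\Psi_t(z_t,\gamma))_{t\le T}$, and define

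$$r_z(v)=\Big(\frac1T\sum_t\|v_t-z_t\|_\Lambda^2\Big)^{1/2},\qquad F_z(v)=R(v)+\tfrac12r_z(v),$$

$$P(z,\gamma)=F_z(\Psi(z,\gamma)).$$

**Theorem 1** (Exact Penalty) *For all $z$ and all $\gamma\in\Gamma$,*

$$\varphi(\gamma)\le P(z,\gamma)\le\varphi(\gamma)+r_z(\Psi(z,\gamma)).$$

*In particular, $\min_zP(z,\gamma)=\varphi(\gamma)$.*

*Proof* Let $v_t=\Psi_t(z_t,\gamma)$ and $w_t=w_t(\gamma)$. Lemma 1(i) gives $v_t-w_t=\Lambda^{1/2}p$ with

$$\|p\|^2\le-(v_t-w_t)'(z_t-w_t)\le-\|v_t-w_t\|^2+\|p\|\,\|v_t-z_t\|_\Lambda .$$

Thus $\|v_t-w_t\|\le\frac12\|v_t-z_t\|_\Lambda$. Since $\|x_j\|\le1$, it follows that $|R(v)-\varphi(\gamma)|\le\frac12r_z(v)$, which gives both inequalities. The residual vanishes when $z_t=w_t$ for all $t$. □

The function $F_z$ is convex, and $\Psi(z,\gamma)$ is a sum with one term per group. The algorithm exploits both facts.

## 5 Global PBP algorithm

### 5.1 Global phase

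Given $\delta\in(0,1]$, set

$$k=\lceil16B^{3/2}/\delta\rceil,\qquad\eta=B^{3/2}/k\le\delta/16 .$$

Let $H=\{i:\lambda_i>1\}$ and $I=\{i\le k:0<\lambda_i\le1\}$.

**Definition 1** The net $\mathcal N$ consists of all $z\in\mathbb R^n$ with the following properties:

- (N1) For $i\in H$, $z_i$ is a multiple of $1/(5k)$ and $|z_i|\le2\sqrt B$.
- (N2) For $i\in I$, $z_i=\eta m_i/\sqrt{k\lambda_i}$, where the $m_i$ are integers with $\sum_{i\in I}|m_i|^{1/2}\le2k$.
- (N3) All other coordinates vanish.

Next, cut the range of each $\epsilon_g$ into $\lceil\sqrt T\,kB_g/B\rceil$ equal intervals. This divides $\Gamma$ into *subboxes*. The ranges of the $C_g$ are left whole.

**Algorithm 1** Global phase

> **for** each $z\in\mathcal N^T$ and each subbox $\Gamma_0$ **do**
>
> 1. Approximately minimize $F_z$ over $\operatorname{conv}\{\Psi(z,\gamma):\gamma\in\Gamma_0\}$.
> 2. Round the solution to a single $\gamma\in\Gamma_0$.
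> 3. Evaluate $P(z,\gamma)$.
>
> **Return:** the smallest value $\hat P$ found and its hyperparameters $\hat\gamma$.

Appendix A.3 specifies steps 1 and 2. This phase never solves a training problem.

### 5.2 Local phase

Now take the multiSVR loss. Fix $\beta\ge1$ and $tol\in(0,1]$, and put

$$\nu=tol/13,\qquad\kappa=\big\lceil(72\beta TB^{5/2}/\nu)^2\big\rceil .$$

Let $S$ consist of the following coordinates of $\xi=(w,\gamma)$: the first $\min(\kappa,n)$ coordinates of each $w_t$, and each $\epsilon_g$ with $B_g>B/\kappa$. Then $|S|\le(T+1)\kappa$.

Let $\mathbf g(\xi)$ have $w$-block $\nabla(R^2)(w)+2\beta Z$, $C$-block $\partial f/\partial C$, and $\epsilon$-block zero. It is Lipschitz on

$$\mathcal D=\{\xi:\gamma\in\Gamma,\ \|w_t\|\le5\sqrt B\text{ for all }t\}.$$

Fix $\tau\ge\delta^{-2}$ that bounds both $\|\mathbf g\|$ and its Lipschitz constant on $\mathcal D$.

**Algorithm 2** Local phase

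> Train approximately at $\hat\gamma$ to obtain $\xi=(w,\hat\gamma)$ with $f(\xi)\le\varphi(\hat\gamma)^2+\delta^2$.
>
> **repeat**
>
> 1. Minimize $\mathbf g(\xi)'d+\frac\tau2\|d\|^2$ over feasible steps $d$ that vanish on $S$.
> 2. Globally minimize $f(\xi+d+\tilde d)+\frac\tau2\|\tilde d\|^2$ over feasible steps $\tilde d$ supported on $S$.
> 3. Set $\xi\leftarrow\xi+d+\tilde d$.
>
> **until** $\tau\|d+\tilde d\|\le4\nu$
>
> **Return:** $\xi$.

### 5.3 Convergence and optimality

**Theorem 2** (Convergence of Global PBP)

*(a) Algorithm 1 is deterministic and stops after $2^{O(TB^{3/2}/\delta)}Nn^3$ operations. Its output satisfies*

$$\varphi^\star\le\varphi(\hat\gamma)\le\hat P\le\varphi^\star+\delta .$$

*(b) For multiSVR, $\tau$ can be taken polynomial in $N,T,B,\beta$ and $1/\delta$. Algorithm 2 stops after $O(\tau B/tol^2)$ iterations, and every iteration before the last strictly decreases $f$. Its output $\xi=(w,\gamma)$ satisfies*

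$$Df(\xi;q)\ge-tol\,\|q\|\quad\text{for every feasible direction }q, \tag{7}$$

$$\varphi(\gamma)\le\Big(1+\frac1{\beta T}\Big)^{1/2}(\varphi^\star+3\delta). \tag{8}$$

*For fixed $T,B,\beta,\delta$ and $tol$, its total cost is polynomial in $N$ and $n$, uniformly in $G$.*

Condition (7) implies the stopping test of PBP. Indeed, $\max_{a\in\partial f(\xi)}a'q\ge Df(\xi;q)$. The minimax theorem then gives one $a\in\partial f(\xi)$ with $a'q\ge-tol$ for all feasible directions of norm at most one. Hence $-a$ is within $tol$ of the normal cone, and problem (39) of Moore et al. (2011) has value at most $tol^2$.

The Gap Exponential Time Hypothesis (Gap-ETH; Dinur 2016; Manurangsi and Raghavendra 2017) concerns 3-CNF formulas with linearly many clauses. It asserts that, for some constant fraction, exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates that fraction of the clauses. Our reduction uses rational data and polynomial time. It applies in the Turing or the arithmetic model, with the hypothesis read in the same model.

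**Theorem 3** (Optimality of the Exponent) *Assume Gap-ETH. There are constants $c_0,\delta_0>0$ such that no algorithm finds $\gamma\in\Gamma$ with $\varphi(\gamma)\le\varphi^\star+\delta$ for two-fold multiSVR in time $2^{c_0B^{3/2}/\delta}$ times a polynomial in the input length. This remains true if $B=1$ is fixed, and also if $\delta=\delta_0$ is fixed.*

Appendices A and B prove Theorem 2, and Appendix C proves Theorem 3.

### 5.4 Nondifferentiable losses and many folds

Moore et al. (2011) leave nondifferentiable training losses for future work. Standard smoothing brings them within the global guarantee.

**Corollary 1** *Let the training loss be $(|s-y_j|-\epsilon)_+$, or the hinge loss $(1-y_js)_+$ with $y_j=\pm1$. Then (2) can be solved to within $\delta$ in $2^{O(TB^3/\delta^4)}Nn^3$ operations.*

*Proof* Write the loss as $a_+$, and let $h_\mu(a)=\int_0^{a_+}\min(u,\mu)\,du$ with $\mu=\delta^2/(8B)$. The loss $h_\mu(a)$ satisfies the assumptions of Sect. 3.1, and $0\le a_+-h_\mu(a)/\mu\le\mu/2$. Use it with tradeoffs $C_g/\mu$, so that the total weight is at most $B/\mu$.

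The two training objectives differ by a function with values in $[0,B\mu/2]$. By strong convexity, their minimizers are at most $\sqrt{B\mu/2}=\delta/4$ apart. Apply Theorem 2(a) with accuracy $\delta/2$. □

The next proof is a stability argument in the manner of Bousquet and Elisseeff (2002).

**Corollary 2** *Suppose that all $b_j$ are equal, that the validation sets partition the data into equal parts, and that the training sets are their complements. For every $T$, including $T=N$, problem (2) can be solved to within $\delta$ in $2^{O(B^{5/2}/\delta^2)}Nn^3$ operations.*

*Proof* If $T<4B/\delta$, use Theorem 2(a). Otherwise let $w_0=-\sum_ju_jx_j$ be trained on all samples, and let $\varphi_0(\gamma)$ be its root mean square error on them. By (4) and Cauchy–Schwarz,

$$\|w_t(\gamma)-w_0\|^2\le\Big\|\sum_{j\in\Omega^t_{val}}u_jx_j\Big\|^2\le\frac BT\sum_{j\in\Omega^t_{val}}u_j^2/b_j .$$

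Averaging over $t$ and using (6) gives $|\varphi-\varphi_0|\le B/T\le\delta/4$. Minimizing $\varphi_0$ is a one-fold instance of (2), which we solve to within $\delta/2$. □

## 6 Conclusions

At bounded loss weight and fixed accuracy, globally near-optimal hyperparameters can be selected in time linear in the sample size, whatever their number. The point can then be refined until it passes the stopping test of PBP, with a proximity parameter fixed in advance.

These are worst-case results, and we report no experiments. The constants are large, and a grid has the better bound when there are few hyperparameters and $B$ is large. If every group receives a fixed total weight, then $B$ itself grows with $G$. The analysis uses the SVM structure and box constraints, so it does not cover every objective to which PBP can be applied. We do not know whether the local phase can also run in linear time, or whether the factor $T$ in the exponent is needed.

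## Appendix A: Proof of Theorem 2(a)

We first analyze the net, then the rounding, and then the subproblem for one net point and one subbox.

### A.1 The net

**Lemma 2** *The net has $2^{O(k)}$ points, each with $\|z\|_\Lambda\le k^{O(1)}$. For every $t$ and $\gamma\in\Gamma$, some $z\in\mathcal N$ satisfies $\|z-\Psi_t(z,\gamma)\|_\Lambda\le6\eta$.*

*Proof* We have $|H|\le2B\le2k^{2/3}$, so (N1) allows at most $(20k\sqrt B+1)^{2B}=2^{O(k)}$ choices. The number of choices in (N2) is at most

$$e^{2k}\Big(\sum_{m\in\mathbb Z}e^{-\sqrt{|m|}}\Big)^k\le(5e^2)^k .$$

The norm bound follows from $\sum_i\lambda_i\le2B$ and $\sum_i|m_i|\le4k^2$.

Now write $\Psi=\Psi_t(\cdot,\gamma)$ and $w=w_t(\gamma)=\Lambda^{1/2}p$, where $\|p\|\le\sqrt B$. Let $L$ be the complement of $H$.

*Coordinates in $L$.* For $i\in I$, obtain $m_i$ by rounding $\sqrt k\lambda_ip_i/\eta$ toward zero. Since $\sum_{i\in I}|p_i|\le\sqrt{kB}$, Cauchy–Schwarz gives

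$$\sum_{i\in I}|m_i|^{1/2}\le\Big(\frac{\sqrt k}{\eta}\cdot2B\cdot\sqrt{kB}\Big)^{1/2}=\sqrt2\,k .$$

Define $z_L$ by (N2) and (N3). Then

$$\rho^2:=\sum_{i\in L}\lambda_i(z_i-w_i)^2\le k\cdot\frac{\eta^2}k+\sum_{i>k}\lambda_i^2p_i^2\le\eta^2+\frac{4B^3}{k^2}=5\eta^2 .$$

*Coordinates in $H$.* Let $z^\circ$ minimize $\mathcal L_t(\cdot,\gamma)$ subject to $z^\circ_L=z_L$, and put $v=\Psi(z^\circ)$. Optimality gives $v_H=z^\circ_H$. By Lemma 1(i), $v-w=\Lambda^{1/2}\tilde p$ with

$$\|\tilde p\|^2\le-(v-w)'(z^\circ-w)\le-\|z^\circ_H-w_H\|^2+\|\tilde p\|\rho .$$

Hence $\|\tilde p\|\le\rho$ and $\|z^\circ_H-w_H\|\le\rho/2<1$. In particular, $\|z^\circ_H\|\le2\sqrt B$.

Since $\lambda_i\le1$ on $L$, we have $\sum_{i\in L}\lambda_i(v_i-w_i)^2\le\|\tilde p\|^2$. The triangle inequality on $L$ now gives $\|z^\circ-v\|_\Lambda\le2\rho$.

Finally, round $z^\circ_H$ toward zero to multiples of $1/(5k)$. This gives $z\in\mathcal N$ with $\|z-z^\circ\|_\Lambda\le\sqrt{2B}/(5k)$. The map $z\mapsto z-\Psi(z)$ is $3B$-Lipschitz in $\|\cdot\|_\Lambda$, so

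$$\|z-\Psi(z)\|_\Lambda\le2\sqrt5\,\eta+\tfrac{3\sqrt2}5\eta\le6\eta. \qquad\square$$

### A.2 Rounding

The existence statement in the next lemma is due to Banaszczyk (1990). We include a proof because we need a deterministic algorithm that is linear in the number of vectors. It derandomizes the Gram–Schmidt walk of Bansal et al. (2018), guided by the covariance bound of Harshaw et al. (2024).

**Lemma 3** *Let $a_1,\dots,a_m\in\mathbb R^d$ have norm at most $h$, and let $M\succeq0$. In $O(md^3)$ operations one can find signs $\sigma_i$ with $\|\sum_i\sigma_ia_i\|_M\le h\sqrt{\operatorname{tr}M}$.*

*Proof* Scale so that $h=1$, and let $A$ have columns $a_i$. We move $\sigma\in[-1,1]^m$, starting from zero. Call $i$ *free* if $|\sigma_i|<1$.

While the free columns are dependent, take a dependency among at most $d+1$ of them and move along it until a coordinate reaches $\pm1$. This preserves $A\sigma=0$ and leaves at most $d$ free columns.

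The rest of the procedure runs in phases. Let $\Pi$ be the orthogonal projector onto the span of the columns that are free at the start of a phase. We claim that

$$\|A\sigma\|_M^2+\operatorname{tr}(M\Pi)\le\operatorname{tr}M \tag{A.1}$$

holds between phases. It holds before the first phase.

To run a phase, fix a free index $i$. Let $\Pi^\circ$ project onto the span of the currently free columns other than $a_i$, and put

$$\chi=\operatorname{tr}(M(\Pi-\Pi^\circ))\ge0,\qquad\Phi=\|A\sigma\|_M^2-\chi\sigma_i^2 .$$

Choose $q$, supported on the free indices, with $q_i=1$ and $Aq=a_i-\Pi^\circ a_i$. The vector $Aq$ has norm at most one and lies in the range of the projector $\Pi-\Pi^\circ$. Hence $\|Aq\|_M^2\le\chi$.

With $\chi$ held fixed, $\Phi$ is therefore concave along $q$. The line through $\sigma$ in direction $q$ meets the cube in a segment, and we move to an endpoint at which $\Phi$ is no larger. At least one index ceases to be free. Updating $\Pi^\circ$ can only increase $\chi$, so it does not increase $\Phi$. Repeat until $|\sigma_i|=1$.

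At the end of the phase, $\|A\sigma\|_M^2-\chi$ is at most the value of $\|A\sigma\|_M^2$ at its start. Moreover, $\Pi^\circ$ is the next $\Pi$. Thus (A.1) is preserved, and it gives the bound once no index is free. There are at most $m$ moves, each costing $O(d^3)$. □

The passage from signs to finite sets uses the bit-by-bit rounding of Lovász et al. (1986); compare Bansal et al. (2018, Theorem 1.6).

**Lemma 4** *For $g=1,\dots,G$, let the points $a_{g1},\dots,a_{gJ}\in\mathbb R^d$ have diameter at most $h$. Let $\pi_g$ be a probability vector whose entries are multiples of $2^{-s}$, where $s\ge1$. In $O(sGJd^3)$ operations one can find indices $l(g)$ with*

$$\Big\|\sum_ga_{g,l(g)}-\sum_{g,l}\pi_{gl}a_{gl}\Big\|_M\le h\sqrt{\operatorname{tr}M}.$$

*Proof* For each $g$, an even number of the integers $2^s\pi_{gl}$ are odd. Pair their indices. Apply Lemma 3 to the vectors $2^{-s}(a_{gl}-a_{g\tilde l})$, over all pairs in all groups, and move mass $2^{-s}$ within each pair according to its sign.

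The weights stay nonnegative and become multiples of $2^{1-s}$. The weighted sum moves by at most $2^{-s}h\sqrt{\operatorname{tr}M}$. Repeat for $s-1,\dots,1$ and add the errors. □

### A.3 The subproblem

**Lemma 5** *For $z\in\mathcal N^T$ and a subbox $\Gamma_0$, one can find $\gamma\in\Gamma_0$ with*

$$P(z,\gamma)\le\min_{\Gamma_0}P(z,\cdot)+10\eta$$

*in $(Tk)^{O(1)}Nn^3$ operations.*

*Proof* Let $V_t=|\Omega^t_{val}|^{-1}\sum_{j\in\Omega^t_{val}}x_jx_j'$, and let $M$ be block diagonal with blocks $(\Lambda+V_t)/T$. Then

$$\operatorname{tr}M\le3B,\qquad\|v\|_M\le\sqrt{3B/T}\,\|v\|,$$

and $F_z$ is $\frac32$-Lipschitz in $\|\cdot\|_M$.

Collecting terms by group gives $\Psi(z,\gamma)=\sum_gC_ga_g(\epsilon_g)$, where $a_g(\epsilon)\in\mathbb R^{Tn}$ and

$$C_g\|a_g(\epsilon)-a_g(\tilde\epsilon)\|\le\sqrt T\,B_g|\epsilon-\tilde\epsilon| . \tag{A.2}$$

*Step 1: discretization.* Restrict each $\epsilon_g$ to $k+1$ equally spaced points of its interval in $\Gamma_0$. By (A.2), moving to the nearest such points changes $\Psi(z,\gamma)$ by at most $\sqrt{3B}\cdot B/k=\sqrt3\eta$ in $\|\cdot\|_M$.

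Let $K$ be the convex hull of the resulting vectors $\Psi(z,\gamma)$. A linear function can be minimized over $K$ group by group, by trying the two bounds on $C_g$ and the $k+1$ widths. This costs $O(kTNn)$.

By Lemma 1, $\|\Psi_t(z_t,\gamma)-w_t(\gamma)\|\le\sqrt{2B}\,\|z_t-w_t(\gamma)\|_\Lambda$ and $\|w_t(\gamma)\|\le\sqrt B$. With Lemma 2, this shows that $K$ has $\|\cdot\|_M$-diameter $D_K\le k^{O(1)}$.

*Step 2: convex minimization.* The convex function

$$\tilde F=(\eta^2+R^2)^{1/2}+\tfrac12(\eta^2+r_z^2)^{1/2}$$

satisfies $F_z\le\tilde F\le F_z+\frac32\eta$ and $\nabla^2\tilde F\preceq M/\eta$. After $J$ steps, the Frank–Wolfe method on $K$ has error at most $2D_K^2/(\eta(J+2))$ (Jaggi 2013, Theorem 1).

Since $1/\eta\le k$, some $J=k^{O(1)}$ gives a convex combination

$$\bar v=\sum_{l=1}^J\theta_l\Psi(z,\gamma^l),\qquad\gamma^l\in\Gamma_0,$$

with $F_z(\bar v)\le\min_KF_z+2\eta$.

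Set $C_g=\sum_l\theta_lC_g^l$, which is feasible, and $\pi_{gl}=\theta_lC_g^l/C_g$. Then each $\pi_g$ is a probability vector and

$$\bar v=\sum_{g,l}\pi_{gl}\,C_ga_g(\epsilon_g^l).$$

*Step 3: dyadic weights.* Let $s=\lceil\log_2(Jk)\rceil$. In each group, round the first $J-1$ weights down to multiples of $2^{-s}$ and give the remainder to the last. At most $1/k$ of the mass moves in each group. By (A.2), $\bar v$ changes by at most $\sqrt3\eta$ in $\|\cdot\|_M$.

*Step 4: rounding.* The interval for $\epsilon_g$ in $\Gamma_0$ has length at most $B/(\sqrt TkB_g)$. By (A.2), the points $C_ga_g(\epsilon_g^l)$ of each group have diameter at most $B/k$. Lemma 4 selects one width per group, with error at most $(B/k)\sqrt{3B}=\sqrt3\eta$.

The total loss in $F_z$ is at most $2\eta+3\cdot\frac32\sqrt3\,\eta<10\eta$. The cost bound follows from $d=Tn$ and $G\le N$. □

### A.4 Global optimality

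*Proof of Theorem 2(a)* Let $\gamma^\star$ solve (2). Lemma 2 gives $z\in\mathcal N^T$ with $r_z(\Psi(z,\gamma^\star))\le6\eta$. By Theorem 1, $P(z,\gamma^\star)\le\varphi^\star+6\eta$. Applying Lemma 5 to this $z$ and a subbox containing $\gamma^\star$ gives

$$\hat P\le\varphi^\star+16\eta\le\varphi^\star+\delta .$$

Theorem 1 also gives $\varphi(\hat\gamma)\le\hat P$.

Since $\lceil a\rceil\le e^a$ for $a>0$ and $\sum_gB_g\le B$, there are at most $e^{\sqrt Tk}$ subboxes. There are $2^{O(Tk)}$ choices of $z$. Multiplying by the cost in Lemma 5 completes the proof. □

## Appendix B: Convergence of the local phase

We show that $f$ is almost smooth outside the coordinates $S$, and then analyze Algorithm 2.

### B.1 The kinks outside $S$

On $\mathcal D$, Lemma 1 gives $\|Z_t\|\le3B\|w_t-w_t(\gamma)\|\le18B^{3/2}$. We also have

$$\frac{\partial f}{\partial C_g}=2\beta\sum_t\sum_{j\in\Omega^t_{trn},\,g(j)=g}\psi_j(x_j'w_t,\epsilon_g)\,x_j'Z_t .$$

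Each factor here is bounded and Lipschitz on $\mathcal D$, with constants polynomial in $N$ and $B$. The $w$-block of $\mathbf g$ is affine in $w$ and $Z$. This proves the claim about the size of $\tau$.

**Lemma 6** *If $\xi,\xi+d\in\mathcal D$ and $d$ vanishes on $S$, then*

$$|f(\xi+d)-f(\xi)-\mathbf g(\xi)'d|\le\tfrac\tau2\|d\|^2+\nu\|d\| .$$

*Proof* The hyperplanes $x_j'w_t-y_j=\pm\epsilon_{g(j)}$ divide the feasible set into polyhedral cells. On each cell,

$$\psi_j=\sigma_{tj}^2(x_j'w_t-y_j)-\sigma_{tj}\epsilon_{g(j)}$$

for fixed $\sigma_{tj}\in\{-1,0,1\}$, so $f$ agrees with a polynomial. The gradient of this polynomial is $\mathbf g+e$, where $e$ has $C$-block zero and

$$e_{w_t}=2\beta\sum_jC_{g(j)}\sigma_{tj}^2(x_j'Z_t)x_j,\qquad e_{\epsilon_g}=-2\beta\sum_t\sum_{g(j)=g}C_g\sigma_{tj}\,x_j'Z_t .$$

In both formulas $j$ runs over $\Omega^t_{trn}$.

By (5), $e_{w_t}=2\beta\Lambda^{1/2}p$ with $\|p\|\le\sqrt B\|Z_t\|$. Its coordinates beyond $\kappa$ therefore have squared norm at most $8\beta^2B^2\|Z_t\|^2/\kappa$.

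Next, $|e_{\epsilon_g}|\le2\beta B_g\sqrt T\|Z\|$, and the groups with $\epsilon_g$ outside $S$ satisfy $\sum B_g^2\le B^2/\kappa$. So the part of $e$ outside $S$ has norm at most

$$4\beta B\sqrt{T/\kappa}\,\|Z\|\le72\beta TB^{5/2}/\sqrt\kappa\le\nu .$$

Integrate along the segment from $\xi$ to $\xi+d$, cell by cell, and use that $\mathbf g$ is $\tau$-Lipschitz. □

### B.2 Convergence theorem

*Proof of Theorem 2(b)* Lemma 1(ii) gives $\varphi\le2\sqrt B$. Consequently, every feasible $\xi$ with

$$f(\xi)\le\varphi(\hat\gamma)^2+2\delta^2 \tag{B.1}$$

has $\|Z\|\le3\sqrt B$, and hence $\|w_t\|\le4\sqrt B$ by (4).

*Descent.* Suppose that $\xi$ satisfies (B.1). Write $\xi^+=\xi+d+\tilde d$ and $\Delta=\|d+\tilde d\|$. Optimality of $d$ gives $\mathbf g(\xi)'d\le-\tau\|d\|^2$. Thus $\|d\|\le1$ and $\xi+d\in\mathcal D$.

Lemma 6 gives $f(\xi+d)\le f(\xi)-\frac\tau2\|d\|^2+\nu\|d\|$. Comparing $\tilde d$ with the zero step then gives

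$$f(\xi^+)\le f(\xi)-\tfrac\tau2\Delta^2+\nu\Delta .$$

If $\tau\Delta>4\nu$, then $f$ decreases by more than $4\nu^2/\tau$. Otherwise the algorithm stops, and $f$ increases by at most $\nu^2/(2\tau)\le\delta^2$. By induction, every iterate satisfies (B.1). Since $f\ge0$ and its initial value is at most $5B$, there are $O(\tau B/tol^2)$ iterations.

*Stationarity.* Consider the last iteration and a feasible direction $q$ at $\xi^+$. Split it as $q=q_S+q_c$, on and off $S$. The feasible set is a product of intervals, so both parts are feasible directions. The two subproblems give

$$Df(\xi^+;q_S)\ge-\tau\Delta\|q_S\|,\qquad(\mathbf g(\xi)+\tau d)'q_c\ge0 .$$

The second inequality implies $\mathbf g(\xi^+)'q_c\ge-2\tau\Delta\|q_c\|$. Apply Lemma 6 at $\xi^++sq_S$ with step $sq_c$, and let $s\downarrow0$. This yields

$$Df(\xi^+;q)\ge Df(\xi^+;q_S)+\mathbf g(\xi^+)'q_c-\nu\|q_c\|\ge-(3\tau\Delta+\nu)\|q\| .$$

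Since $3\tau\Delta+\nu\le13\nu=tol$, this is (7).

*Global accuracy.* By (4) and Cauchy–Schwarz,

$$\varphi(\gamma)\le R(w)+\frac{\|Z\|}{\sqrt T}\le\Big(1+\frac1{\beta T}\Big)^{1/2}f(w,\gamma)^{1/2}.$$

Together with (B.1) and part (a), this proves (8).

*Cost.* Each training objective is 1-strongly convex and $3B$-smooth. Hence $O(B\log(2\beta TB/\delta))$ gradient steps per fold give the starting point. Step 1 is a coordinatewise projection.

In step 2 all $C_g$ are fixed. The tube boundaries and the bounds on $\epsilon$ form an arrangement of $O(TN)$ hyperplanes in dimension $|S|$. On each face, the objective is a strictly convex quadratic. A global minimizer lies in the relative interior of a face, so it minimizes that quadratic on the affine hull of the face.

It therefore suffices to solve one linear system per face and compare the feasible candidates. In fixed dimension the faces can be listed in polynomial time (Edelsbrunner et al. 1986), and the bound $|S|\le(T+1)\kappa$ does not involve $N$, $n$ or $G$. □

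## Appendix C: Proof of Theorem 3

*Proof* There is a linear-size gap-preserving reduction from 3-SAT to Max-Cut (Papadimitriou and Yannakakis 1991). Under Gap-ETH, it gives $c_1>0$ and a rational $\theta\in(0,1]$ with the following property. The maximum cut $\mathrm{MC}$ of a loopless multigraph with $E$ edges cannot be estimated to within $\theta E$ in time $2^{c_1E}$.

*The instance.* Take such a graph without isolated vertices, and an integer $B\ge1$ with $B^{3/2}\le\theta E$. Put $c=B/(8E)\le\theta/8$. Choose an integer power $\alpha$ of two with

$$\theta/(8B)\le\alpha^2\le\theta/(2B).$$

Use orthonormal feature vectors $\mathbf e_0$ and $\mathbf e_i$, one for each edge $i$. Each vertex $a$ is a group with $C_a\in[c/2,c]$ and $\epsilon_a=0$. An edge $i=\{a,b\}$ contributes four samples:

| Group | Features | Label |
|---|---|---|
| $a$ | $\frac12\mathbf e_i$ | $1$ |
| $b$ | $\frac12\mathbf e_i$ | $-1$ |
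| $a$ | $\frac12\mathbf e_i+\alpha\mathbf e_0$ | $0$ |
| $b$ | $\frac12\mathbf e_i-\alpha\mathbf e_0$ | $0$ |

These $4E$ samples form the first half of the data. The second half consists of $4E$ copies of $(-\mathbf e_0,1)$, in one further group with $C=c$ and $\epsilon=1$. The total weight is $8Ec=B$. Each fold trains on one half and validates on the other.

*The CV error.* Training on the second half gives $w=0$, whose mean squared validation error is $\frac12$.

For the other fold, put $s_i=C_a+C_b$ and $d_i=C_a-C_b$. The training optimality conditions are

$$(2+s_i)w_i=d_i(1-\alpha w_0),\qquad\Big(1+\alpha^2\sum_is_i\Big)w_0+\frac\alpha2\sum_id_iw_i=0 .$$

Set $U=\sum_is_i$ and $W=\sum_id_i^2/(4+2s_i)$, so that $0\le W\le U\le B/4$. Solving for $w_0$ gives the validation prediction $q$ and the CV error:

$$q=-w_0=\frac{\alpha W}{1+\alpha^2(U-W)},\qquad\varphi^2=\tfrac12(1-q)^2+\tfrac14 .$$

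*Relation to cuts.* Let $X(\gamma)=4c^{-2}\sum_id_i^2$. This convex function takes the cut sizes as its values at the vertices of $\Gamma$. Hence $\max_\Gamma X=\mathrm{MC}\le E$.

Put $\omega=\alpha c^2/16$. Since $s_i\le2c$ and $\alpha^2U\le\theta/8$,

$$\omega X\ge q\ge\frac{\omega X}{(1+c)(1+\theta/8)}\ge\omega\Big(X-\frac{\theta E}4\Big). \tag{C.1}$$

In particular, $0\le q\le\omega E=\alpha B^2/(1024E)\le\frac12$. On this range $d\varphi/dq\le-\frac14$.

Suppose that

$$\delta\le\frac{\theta^2B^{3/2}}{2^{16}E}. \tag{C.2}$$

The lower bound on $\alpha$ then gives $4\delta\le\omega\theta E/4$. A $\delta$-optimal $\gamma$ has $q\ge\max_\Gamma q-4\delta$, so (C.1) yields

$$\mathrm{MC}-\theta E/2\le X(\gamma)\le\mathrm{MC}.$$

*Choice of parameters.* Either take $B=1$ and $\delta=\theta^2/(2^{16}E)$, or take $B=\lfloor(\theta E)^{2/3}\rfloor$ and $\delta=\delta_0:=\theta^3/2^{17}$. For large $E$, both choices satisfy $B^{3/2}\le\theta E$, condition (C.2), and

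$$B^{3/2}/\delta\le2^{17}E/\theta^2 .$$

An algorithm as in the theorem with $c_0=c_1\theta^2/2^{18}$ would therefore estimate $\mathrm{MC}$ to within $\theta E$ in time $2^{c_1E/2}$ times a polynomial in $E$. This contradicts Gap-ETH. □
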